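# A Law of Robustness for Classification Using Recurrent Neural Networks and Arbitrary VC Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a robustness radius on the training sequences implies for a classifier. Suppose that the data of each class is a $\sigma$-Lipschitz image of a Gaussian vector, and that the classifier is selected from a family of VC dimension $V$ using $n$ samples. We prove that its test error exceeds its robust training error at radius $r$ by at most $1/n+\tilde O(\sigma^2V/(nr^2))$, in every dimension. No assumption is made on the Lipschitz constant, the weights, or the training method. For ReLU recurrent networks with $p$ weights, horizon $T$, and cells of fixed depth, the rate is $\sigma^2pT/(nr^2)$, and stable networks attain it up to logarithms. The proof rests on a Gaussian isoperimetric inequality that holds simultaneously for all members of a VC class. This inequality also answers a question of Alon, Hanneke, Holzman, and Moran on large-margin halfspaces.

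## I. Introduction

A robot that classifies its environment from a stream of images must tolerate perturbations of that stream. Liu, Amini, Takáč, and Motee [1] studied this problem for stable recurrent neural networks (RNNs) [2]. From the weight matrices, they computed a radius around the correctly classified training sequences within which the label cannot change. Other certificates for RNNs are available [3], [4], and certified feedforward networks can approximate every nonexpansive map [5], [6].

In high dimension, however, a newly sampled sequence almost never falls within such a radius of a training sequence. Two questions therefore remain: (i) Does robustness on the training set guarantee accuracy on new sequences? (ii) How large must a model be to fit its training set robustly? The experiments in [1], where stable models lose less accuracy from training to testing, suggest a positive answer to (i).

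Earlier work answers these questions in part. The bound of Xu and Mannor [7] covers the input space by small balls, which is exponentially costly in the dimension. Gaussian isoperimetry limits the robustness of a fixed classifier at a fresh sample [8], but a trained classifier depends on its training samples. Bubeck and Sellke [9] handle this dependence by a union bound over rounded weights. Their law of robustness concerns the global Lipschitz constant and assumes polynomially bounded weights. A version with arbitrary weights was conjectured for two-layer networks in [10] and studied in [11]. For the robustness radius itself, Gao et al. [12] show that robustly interpolating *every* admissible set of $n$ points in $\mathbb R^d$ requires VC dimension $\Omega(nd)$. Their argument uses specially placed points rather than random data.

*Our Contributions:* We prove that, with high probability, every classifier $c$ in a family of VC dimension $V$ satisfies

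$$\text{test error of } c\;\le\;\text{robust training error of } c \text{ at radius } r\;+\;\frac1n+\tilde O\!\left(\frac{\sigma^2V}{nr^2}\right)$$

for all $r>0$. Robustness thus divides the VC dimension by $(r/\sigma)^2$, a factor that can be of the order of the input dimension. Conversely, fitting noisy labels robustly requires $V=\tilde\Omega(nr^2/\sigma^2)$. Compared with [9], we need neither a Lipschitz model nor bounded weights, although our assumption on the data is stronger than their concentration assumption. For ReLU RNNs we give a construction that matches the bound up to logarithms.

The underlying result is geometric. A ball of radius $O(\sqrt{V\log 2V})$ around a single Gaussian point meets, with high probability, all sets of measure at least $1/2$ in a family of VC dimension $V$.

This result has a further consequence. Alon et al. [13] asked whether halfspaces with a fixed margin can be completed, inside the margin, to a family whose VC dimension is independent of the ambient dimension $d$. Negative answers are known for the sign-rank [14] and the Littlestone dimension [15], both of which dominate the VC dimension. We are not aware of an earlier answer for the VC dimension itself. We show that it must be $\Omega(d/\log d)$.

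Sections III and IV describe the classifiers and the data. The isoperimetric inequality is proved in §V, and the generalization bound in §VI. Section VII treats RNNs, the matching construction, and halfspaces.

## II. Mathematical Notations

The Euclidean norm is $\|\cdot\|$, the closed Euclidean ball is $B(z,R)$, and $u_+=\max\{u,0\}$. For a sequence $x=(x(1),\dots,x(T))$ in $\mathbb R^a$, we set $\|x\|_{\ell_\infty}=\max_t\|x(t)\|$. The standard Gaussian measure is $\gamma$, and $\gamma(f)=\int f\,d\gamma$. The letter $C$ denotes an absolute constant that may change between occurrences. The VC dimension of a family of sets is the largest size of a finite set on which it induces all subsets.

Besides Itô's formula and Girsanov's theorem [16], we use the following classical facts.

**(F1)** A family of indicators of measurable sets with VC dimension at most $V$, where $V\ge1$, is covered by $(2/\varepsilon)^{CV}$ balls of radius $\varepsilon$ in $L^2(\nu)$. This holds for every probability measure $\nu$ and every $\varepsilon\in(0,1]$ [17, Ch. 8].

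**(F2)** Let $A$ be a subset of the Euclidean unit ball that is covered by $N(s)$ balls of radius $s$. For $g\sim\gamma$, Dudley's inequality states that $\mathbb E\sup_{v\in A}\langle v,g\rangle\le C\int_0^1\sqrt{\log N(s)}\,ds$ [17, Ch. 8].

**(F3)** If $\phi$ is $1$-Lipschitz, then $\gamma\{\phi>\gamma(\phi)+s\}\le e^{-s^2/2}$. If $\gamma(A)\ge1/2$, then $\gamma\{z:\operatorname{dist}(z,A)\ge s\}\le e^{-s^2/2}$. Both hold for all $s>0$ [18].

**(F4)** For $M\ge p$ polynomials $P_j$ of degree at most $\Delta$ in $p$ real variables, the vector $(\mathbf 1[P_j>0])_{j\le M}$ takes at most $2(2eM\Delta/p)^p$ values [19, Ch. 8].

## III. Problem Statement

Consider $m$ labeled environments. As in [1], a sequence $x$ sampled from one of them is processed by

$$h(t;x)=F\big(h(t-1;x),x(t)\big),\qquad q(x)=W_c\,h(T;x)+b_c .\tag{1}$$

The output is $c(x)=k$ if $q(x)_k>q(x)_j$ for all $j\ne k$. Equivalently, the softmax of $q(x)$ lies in the $k$th Voronoi cell of the probability simplex. A tie counts as an error.

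More generally, let $\mathcal C$ be any family of Borel classifiers, fixed before the data is drawn. Let $V\ge1$ bound the VC dimension of the error sets

$$E_c=\{(x,y):c(x)\neq y\},\qquad c\in\mathcal C .$$

The training sequences $x_1,\dots,x_n$ are independent and have prescribed labels $y_1,\dots,y_n$. With $x_i'$ an independent copy of $x_i$, define the test error and the robust training error by

$$\operatorname{err}(c)=\frac1n\sum_{i=1}^n\mathbb P\big(c(x_i')\ne y_i\big),$$

$$\widehat{\operatorname{err}}_r(c)=\frac1n\,\#\big\{i:\ c(\tilde x)\ne y_i\text{ for some }\tilde x\text{ with }\|\tilde x-x_i\|_{\ell_\infty}\le r\big\}.$$

If the law of $x_i$ depends only on $y_i$, then $\operatorname{err}$ is the usual test error with the class proportions of the training set.

Our *objective* is to bound $\operatorname{err}(c)-\widehat{\operatorname{err}}_r(c)$ for all $c\in\mathcal C$ at once, so that the bound applies to every training procedure.

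## IV. Origins of Randomness in the Sampled Sequences

We use a generative model of the kind considered in [8].

**Assumption 1.** We have $x_i=\Phi_i(g_i)$, where $g_1,\dots,g_n$ are independent standard Gaussian vectors of any finite dimension, and

$$\|\Phi_i(g)-\Phi_i(g')\|_{\ell_\infty}\le\sigma\|g-g'\|.$$

The assumption holds when a scene is observed under Gaussian sensor noise and then passed through Lipschitz deformations and feature maps. It holds for Gaussian sequences with covariance at most $\sigma^2I$, for the uniform distribution on a cube, and, by Caffarelli's theorem [20], for strongly log-concave distributions.

The constant $\sigma$ measures the variation of the data in one direction. For isotropic noise, two independent frames are about $\sigma\sqrt{2a}$ apart. A radius can therefore be much larger than $\sigma$ and still much smaller than the distance between samples. We use the $\ell_\infty$ norm to match [1], but Theorem 2 and its proof hold for any metric in which Assumption 1 is satisfied.

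## V. Uniform Isoperimetry and Its Error Estimates

A union bound over (F3) is not available for an infinite family. Passing to an $L^2$ net does not repair this, because a classifier may differ from its approximation exactly around the training data.

Instead, we move a test point continuously from a fresh sample toward the training sample, and steer it along the gradient of a smoothed classifier. Steering by a drift is familiar from stochastic proofs of Gaussian inequalities [21] and from online tampering attacks [22]. The new difficulty is that the function being followed depends on the destination.

**Definition 1.** A family $\mathcal F$ of Borel functions $\mathbb R^d\to[0,1]$ has *entropy index* $V\ge1$ if it is covered by $(2/\varepsilon)^V$ balls of radius $\varepsilon$ in $L^2(\nu)$, for every probability measure $\nu$ and every $\varepsilon\in(0,1]$.

For $\tau\ge0$, $z\in\mathbb R^d$, and $\xi\sim\gamma$, let

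$$H_f(\tau,z)=\mathbb E f(z+e^{-\tau/2}\xi),\qquad v_f(\tau,z)=\mathbb E\big[f(z+e^{-\tau/2}\xi)\,\xi\big].$$

For bounded $f$, the function $H_f$ is smooth and satisfies

$$\partial_\tau H_f+\tfrac12e^{-\tau}\Delta H_f=0,\qquad v_f=e^{-\tau/2}\nabla H_f,\qquad H_f(0,0)=\gamma(f).\tag{2}$$

The first lemma says that, at a given point, the whole family has few gradient directions.

**Lemma 1.** *Let $\mathcal F$ be finite with entropy index $V$. Fix $\tau$, $z$, and $\varepsilon\in(0,1]$, write $v_f=v_f(\tau,z)$, and set*

$$Y(g)=\max_{f\in\mathcal F}\frac{-\langle v_f,g\rangle}{\max\{\|v_f\|,\varepsilon\}},\qquad \omega=C_1\sqrt{V\log(2/\varepsilon)},$$

*where $C_1$ is a suitable absolute constant. Then $\gamma\{Y>\omega+s\}\le e^{-s^2/2}$ for $s>0$. Moreover, for all $f\in\mathcal F$, $g\in\mathbb R^d$, and $u\ge0$,*

$$\langle v_f,g\rangle+u\|v_f\|\ \ge\ -(Y(g)-u)_+-u\varepsilon .\tag{3}$$

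*Proof.* Let $\nu$ be the law of $z+e^{-\tau/2}\xi$. The coordinates of $\xi$ are orthonormal in $L^2$. By Bessel's inequality, $f\mapsto v_f$ is $1$-Lipschitz on $L^2(\nu)$, and $\|v_f\|\le1$ for $f\in\mathcal F$.

The map $v\mapsto v/\max\{\|v\|,\varepsilon\}$ is the projection of $v/\varepsilon$ onto the unit ball, so it is $1/\varepsilon$-Lipschitz. The vectors defining $Y$ are therefore covered by $(2/(\varepsilon s))^V$ balls of radius $s\le1$. By (F2), $\gamma(Y)\le\omega$. Since $Y$ is $1$-Lipschitz, (F3) gives the tail bound.

For (3), put $\ell=\max\{\|v_f\|,\varepsilon\}\le1$. Add the inequalities $\langle v_f,g\rangle\ge-\ell Y(g)$ and $u\|v_f\|\ge u\ell-u\varepsilon$. ∎

The second lemma is a standard change of measure. We will need the coefficient of $\rho$ in it to be exactly one.

**Lemma 2.** *Let $W$ be a Brownian motion under $\mathbb P$. Let $U$ be progressively measurable with $\int_0^\tau\|U_t\|^2dt\le\rho^2$ for a constant $\rho>0$. Let $\mathbb Q$ have density*

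$$L_\tau=\exp\Big(-\int_0^\tau\langle U_t,dW_t\rangle-\frac12\int_0^\tau\|U_t\|^2dt\Big).$$

*If $s>0$ and $\mathbb P(E)\le e^{-(\rho+s)^2/2}$, then $\mathbb Q(E)\le e^{-s^2/2}$.*

*Proof.* For $\alpha>1$, comparison with the exponential martingale of $-\alpha U$ gives $\mathbb E L_\tau^\alpha\le e^{\alpha(\alpha-1)\rho^2/2}$. By Hölder's inequality,

$$\mathbb Q(E)\le e^{(\alpha-1)\rho^2/2}\,\mathbb P(E)^{1-1/\alpha}.$$

With $\alpha=1+s/\rho$, the right side is at most $\exp\big(s\rho/2-s(\rho+s)/2\big)=e^{-s^2/2}$. ∎

**Theorem 1 (uniform isoperimetry).** *Let $\mathcal F$ have entropy index $V$, and let $\delta\in(0,1]$ and $t>0$. With probability at least $1-e^{-t^2/2}$, a standard Gaussian point $X\in\mathbb R^d$ has the following property. For every $f\in\mathcal F$ there is a point $z$ with*

$$\|z-X\|\le C\sqrt{V\log(2V/\delta)}+t\qquad\text{and}\qquad f(z)\ge\gamma(f)-\delta .$$

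*Proof.* Set $K=C_0\sqrt{V\log(2V/\delta)}$ and $R=2K+1$. The large absolute constant $C_0$ is fixed in Step 4.

*Step 1: reduction to a finite family.* Let $O_f$ be the interior of the set of points $x$ such that $f<\gamma(f)-\delta$ throughout $B(x,R)$. Let $O=\bigcup_fO_f$.

It suffices to prove $\gamma(O)\le1/2$. Indeed, if some $f$ is below $\gamma(f)-\delta$ throughout $B(X,R+t)$, then $\operatorname{dist}(X,O^c)\ge t$. By (F3), this has probability at most $e^{-t^2/2}$.

Suppose that $\gamma(O)>1/2$. Then $O$ contains a compact set of measure greater than $1/2$, and finitely many $O_f$ cover it. We may thus assume that $\mathcal F$ is finite. For $x\in O$, let $f_x$ be the first $f$ with $x\in O_f$. For $x\notin O$, let $f_x$ be the zero function. In both cases,

$$f_x(z)\le\gamma(f_x)-\delta\,\mathbf 1_O(x)\qquad\text{for all } z\in B(x,R).\tag{4}$$

*Step 2: a path toward $X$.* Under $\mathbb P$, let $W$ be a Brownian motion in $\mathbb R^d$ independent of $X$. We use the filtration generated by $X$ and $W$, so $f_X$ is known at time zero. Define

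$$G_\tau=e^{-\tau/2}\Big(X+\int_0^\tau e^{s/2}\,dW_s\Big),\qquad Z_\tau=X-e^{-\tau/2}G_\tau .$$

The vector $G_\tau$ is standard Gaussian, and its covariance with $X$ is $e^{-\tau/2}I$. The jointly Gaussian vectors $Z_\tau$ and $G_\tau$ are therefore uncorrelated, and hence *independent under $\mathbb P$*. Also,

$$Z_0=0,\qquad dZ_\tau=e^{-\tau/2}(G_\tau\,d\tau-dW_\tau).$$

Put $M_\tau=H_{f_X}(\tau,Z_\tau)$ and $v_\tau=v_{f_X}(\tau,Z_\tau)$. Itô's formula and (2) give

$$M_0=\gamma(f_X),\qquad dM_\tau=\langle v_\tau,\ G_\tau\,d\tau-dW_\tau\rangle .\tag{5}$$

*Step 3: steering.* Define the deterministic functions

$$u(\tau)=K\big(2e^{\tau/2}-e^{\tau/4}\big),\qquad \rho(\tau)=\Big(\int_0^\tau u(s)^2ds\Big)^{1/2}.$$

Direct integration gives

$$u^2-\rho^2=K^2\Big(\tfrac43e^{3\tau/4}-e^{\tau/2}+\tfrac23\Big)\ge\tfrac13K^2e^{3\tau/4}.$$

In particular $u+\rho\le2u\le4Ke^{\tau/2}$, and so

$$u(\tau)-\rho(\tau)\ge\tfrac1{12}Ke^{\tau/4}.\tag{6}$$

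Let $U_\tau=u(\tau)v_\tau/\|v_\tau\|$, with $U_\tau=0$ when $v_\tau=0$. Fix $S<\infty$, and let $\mathbb Q$ have the density $L_S$ of Lemma 2. On events determined by time $\tau\le S$, its density is $L_\tau$.

Under $\mathbb Q$, the point $X$ is still standard Gaussian. By Girsanov's theorem, $\widetilde W_\tau=W_\tau+\int_0^\tau U_s\,ds$ is a Brownian motion on $[0,S]$ independent of $X$. Substitute $dW=d\widetilde W-U\,d\tau$ in (5). Since $\|v_\tau\|\le1$, the stochastic integral has mean zero, and

$$\mathbb E_{\mathbb Q}M_S=\mathbb E\,\gamma(f_X)+\int_0^S\mathbb E_{\mathbb Q}\big[\langle v_\tau,G_\tau\rangle+u(\tau)\|v_\tau\|\big]\,d\tau .\tag{7}$$

*Step 4: the value is almost preserved.* Let $\varepsilon(\tau)=\delta e^{-\tau}/(32K)$. Let $Y_\tau$ and $\omega(\tau)$ be the quantities of Lemma 1 for $z=Z_\tau$, $g=G_\tau$, and $\varepsilon=\varepsilon(\tau)$.

The variable $Y_\tau$ is a maximum over the whole family, so it is a function of $(Z_\tau,G_\tau)$ alone. Conditioning on $Z_\tau$ and using independence, we get $\mathbb P(Y_\tau>\omega(\tau)+s)\le e^{-s^2/2}$ for all $s>0$. For $0<\tau\le S$, Lemma 2 then gives

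$$\mathbb Q\big(Y_\tau>\omega(\tau)+\rho(\tau)+s\big)\le e^{-s^2/2}.\tag{8}$$

Since $1+\tau\le2e^{\tau/2}$, we have

$$\omega(\tau)=C_1\sqrt{V\big(\log(64K/\delta)+\tau\big)}\le C_1\sqrt{2V\log(64K/\delta)}\;e^{\tau/4}.$$

Write $k=K/24$. For $C_0\ge2$, we have $\log(64K/\delta)\le C\log(C_0)\log(2V/\delta)$. We can therefore fix $C_0$, independently of $V$ and $\delta$, so that

$$\omega(\tau)\le ke^{\tau/4},\qquad k\ge2,\qquad e^{-k^2/2}\le\delta/8 .$$

By (6), $u-\rho-\omega\ge ke^{\tau/4}$. Integrating (8) yields

$$\mathbb E_{\mathbb Q}\big(Y_\tau-u(\tau)\big)_+\le\int_{ke^{\tau/4}}^\infty e^{-s^2/2}ds\le e^{-k^2e^{\tau/2}/2}\le\frac\delta8\,e^{-\tau}.$$

In addition, $u(\tau)\varepsilon(\tau)\le\delta e^{-\tau/2}/16$. Each of these two bounds integrates over $[0,\infty)$ to $\delta/8$. Now apply (3) in (7), noting that (3) is trivial for the zero function. We obtain

$$\mathbb E_{\mathbb Q}M_S\ge\mathbb E\,\gamma(f_X)-\delta/4 .\tag{9}$$

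*Step 5: the path ends near $X$.* Let $\xi\sim\gamma$ be independent of everything else, and let $X'=Z_S+e^{-S/2}\xi$. Then $\mathbb E_{\mathbb Q}M_S=\mathbb E_{\mathbb Q}f_X(X')$, and

$$X'-X=e^{-S}\!\int_0^Se^{\tau/2}U_\tau\,d\tau+\Big[e^{-S/2}\xi-e^{-S}\Big(X+\int_0^Se^{\tau/2}d\widetilde W_\tau\Big)\Big].$$

The first term has norm at most $2K$, because $u(\tau)\le2Ke^{\tau/2}$. Under $\mathbb Q$, the bracket is a centered Gaussian vector with covariance $2e^{-S}I$. Hence $\mathbb Q(\|X'-X\|>R)\le2de^{-S}$. By (4),

$$\mathbb E_{\mathbb Q}M_S\le\mathbb E\,\gamma(f_X)-\delta/2+4de^{-S}.$$

For large $S$, this contradicts (9). Thus $\gamma(O)\le1/2$. ∎

By (F1), the theorem applies to indicators of a VC class. It then says that one random ball meets every member of measure greater than $\delta$, with a radius that does not depend on $d$. The order $\sqrt V$ is necessary. Halfspaces through the origin of $\mathbb R^V$ have VC dimension $V$, and $\{z:\langle z,X\rangle\le0\}$ is at distance $\|X\|\approx\sqrt V$ from $X$.

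## VI. Classification Accuracy and Robustness Conditions

We now regard the entire training set as a single Gaussian point.

**Theorem 2.** *Under Assumption 1, let $\beta\in(0,1)$. With probability at least $1-\beta$, for all $c\in\mathcal C$ and all $r>0$,*

$$\operatorname{err}(c)\le\widehat{\operatorname{err}}_r(c)+\frac1n+C\,\frac{\sigma^2\big(V\log(2nV)+\log(1/\beta)\big)}{n\,r^2}.\tag{10}$$

*Proof.* For $z=(z_1,\dots,z_n)$, define

$$f_c(z)=\frac1n\sum_{i=1}^n\mathbf 1\big[(\Phi_i(z_i),y_i)\in E_c\big],$$

so that $\gamma(f_c)=\operatorname{err}(c)$. Given a law $\nu$ for $z$, let $\bar\nu$ be the average over $i$ of the laws of $(\Phi_i(z_i),y_i)$. Jensen's inequality gives

$$\|f_c-f_{c'}\|_{L^2(\nu)}\le\|\mathbf 1_{E_c}-\mathbf 1_{E_{c'}}\|_{L^2(\bar\nu)}.$$

By (F1), the family $\{f_c\}$ has entropy index $CV$.

Apply Theorem 1 to $X=(g_1,\dots,g_n)$ with $\delta=1/n$ and $t=\sqrt{2\log(1/\beta)}$. With probability at least $1-\beta$, every $c$ admits a point $z$ such that $f_c(z)\ge\operatorname{err}(c)-1/n$ and

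$$\sum_i\|z_i-g_i\|^2\le A:=C\big(V\log(2nV)+\log(1/\beta)\big).$$

Fix any $r>0$. At most $\sigma^2A/r^2$ indices have $\|z_i-g_i\|>r/\sigma$. For each remaining index, $\Phi_i(z_i)$ is within distance $r$ of $x_i$. If that sequence is misclassified, the index is counted in $\widehat{\operatorname{err}}_r(c)$. Therefore $f_c(z)\le\widehat{\operatorname{err}}_r(c)+\sigma^2A/(nr^2)$. ∎

This answers question (i). The classical VC bound is informative only when $n$ exceeds $V$. Inequality (10) is informative once $n$ exceeds $V\sigma^2/r^2$, up to logarithms. It therefore applies to models that are large enough to memorize their training set. Rearranging it answers question (ii).

**Corollary 1 (law of robustness).** *Let $e_*=\inf_{c\in\mathcal C}\operatorname{err}(c)$. On the event of Theorem 2, if $\widehat{\operatorname{err}}_r(c)\le e_*-\epsilon$ for some $c\in\mathcal C$ and $\epsilon\ge2/n$, then*

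$$V\log(2nV)+\log(1/\beta)\ \ge\ \frac{\epsilon\,n\,r^2}{C\sigma^2}.$$

To compare with [9], take data $N(0,I/d)$ in Euclidean $\mathbb R^d$ with balanced binary labels unrelated to the data. Then $\sigma^2=1/d$ and $e_*\ge1/2$, so fitting the labels with radius $r$ requires $V=\tilde\Omega(ndr^2)$.

In particular, suppose that a real-valued $L$-Lipschitz network takes the prescribed values $\pm1$ on the samples. Its sign is robust with radius $1/(2L)$, so $L=\tilde\Omega(\sqrt{nd/V})$. This is the bound of [9] with the VC dimension in place of the parameter count, and with arbitrary weights. The statement about $r$ is stronger, since a robust classifier may have an arbitrarily large Lipschitz constant.

## VII. Case Studies

### A. Recurrent Neural Networks

We call (1) a *ReLU RNN of size $p$ and depth $D$* if $F$ consists of $D$ affine layers, each followed by a ReLU on some coordinates. Each entry of the layers, of $h(0)$, and of $W_c,b_c$ is either fixed or a trainable real parameter. The number $p$ bounds the number of trainable parameters, the layer widths, and $m$.

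The following estimate uses the usual counting argument [23], [24]. We include it because the weights are shared across time.

**Lemma 3.** *For a fixed ReLU RNN architecture of size $p$ and depth $D$, one may take $V\le CpDT\log(2pDT)$.*

*Proof.* Fix $N$ labeled sequences and partition the parameter space one unrolled layer at a time. On each current cell, the next layer has at most $Np$ preactivations over the $N$ sequences. They are polynomials in the parameters of degree at most $DT+2$. Refine the cell according to which of them are positive. A final refinement by the differences $q_y-q_j$ determines all the errors.

If the sequences are shattered, (F4) gives

$$2^N\le\big[2\,(2eN(DT+2))^p\big]^{DT+1},$$

which implies the claim. ∎

Suppose now that the RNN is *stable*: $F$ is $\lambda$-Lipschitz in the state with $\lambda<1$, and $\kappa$-Lipschitz in the input. Summing a geometric series, as in [1], gives

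$$\|q(x)-q(\tilde x)\|\le\eta\,\|x-\tilde x\|_{\ell_\infty},\qquad \eta=\frac{\kappa\|W_c\|}{1-\lambda}.$$

Here $\eta$ refers to the logits, so no Lipschitz constant of the softmax is involved.

**Corollary 2.** *Fix a ReLU RNN architecture of size $p$ and depth $D$. Under Assumption 1, the following holds with probability at least $1-\beta$. For every stable choice of weights and every $\mu>0$,*

$$\operatorname{err}(c)\le\frac{n_\mu+1}{n}+C\,\frac{\sigma^2\kappa^2\|W_c\|^2}{(1-\lambda)^2\mu^2}\cdot\frac{pDT\log^2(2npDT)+\log(1/\beta)}{n},$$

*where $n_\mu$ counts the indices with $q(x_i)_{y_i}-\max_{j\ne y_i}q(x_i)_j\le\mu$.*

*Proof.* A perturbation of size $r=\mu/(\sqrt2\eta)$ changes each difference of two logits by at most $\mu$. Hence $\widehat{\operatorname{err}}_r(c)\le n_\mu/n$. Apply Theorem 2 and Lemma 3. ∎

The weight-matrix certificate on the training set thus gives a guarantee for new sequences. Any sharper certificate can replace it, since (10) depends only on the true radius.

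Theorem 2 also covers a robot that selects its own sampling routine. Let $x$ be the array of all observations it could make, and let it choose among at most $p$ moves by comparing affine functions of its state. This adds $T$ refinements by at most $Np^2$ polynomials to the proof of Lemma 3, and the bound on $V$ keeps its form. For LSTM cells, Theorem 2 applies with the larger polynomial VC bounds known for sigmoidal networks [19, Ch. 8]. We do not claim sharpness in that case.

### B. A Matching Construction

For fixed depth, Theorem 2 and Lemma 3 give the rate $\sigma^2pT/(nr^2)$ up to logarithms. We show that stable networks attain it. The construction stores bits in a Cantor set, following Siegelmann and Sontag [25].

**Theorem 3.** *Let $n$ be even. Let the $x_i$ be standard Gaussian sequences in $(\mathbb R^a)^T$, so that $\sigma=1$, with half labeled $1$ and half labeled $2$. Let $J,s$ be positive integers with $JT\le n/2$ and $s\le a$, and put $r=\sqrt s/8$. There is a ReLU RNN architecture of depth at most $C$ and size $p\le CJs$ with the following property. With probability at least $1-n^2e^{-s/128}$, some stable choice of weights satisfies*

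$$\operatorname{err}(c)-\widehat{\operatorname{err}}_r(c)\ \ge\ \frac{JT}{n}\ \ge\ \frac{pT}{C\,nr^2}.$$

*Proof.* Select $JT$ training sequences of label $1$, and index them as $x^{j,t}$ with $j\le J$ and $t\le T$. Let $b_{jl}(t)=\mathbf 1[x^{j,t}(t)_l>0]$ for $l\le s$. With $\operatorname{clip}$ denoting projection onto $[-1,1]$, define

$$S_{j,t}(x)=\sum_{l=1}^s\big(2b_{jl}(t)-1\big)\operatorname{clip}\big(x(t)_l\big).$$

At $x=x^{j,t}$, the summands are independent, lie in $[0,1]$, and have mean greater than $0.6$. At a training sequence of label $2$, conditionally on the bits, they are independent, centered, and lie in $[-1,1]$. Hoeffding's inequality and a union bound show that, with the stated probability,

$$S_{j,t}(x^{j,t})\ge s/2,\qquad S_{j,t}(x_i)\le s/8\quad\text{for all } j,t\text{ and all } i \text{ with } y_i=2 .$$

A perturbation of size $r$ changes each score by at most $\sqrt s\,r=s/8$. So near each selected sequence some score is at least $3s/8$, while near each sequence of label $2$ all scores are at most $s/4$.

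To implement this test, use the state $(\chi,(R_{jl}),\zeta)$ with initial values

$$\chi=1,\qquad R_{jl}=\sum_{t=1}^T2\cdot3^{-t}b_{jl}(t),\qquad \zeta=0.$$

For constants $\alpha,\alpha'\in(0,1)$, one step computes

$$B_{jl}=(3R_{jl}-\chi)_+-(3R_{jl}-2\chi)_+,\qquad b_{jl}=\min\{1,\alpha^{-T}B_{jl}\},$$

$$S_j=\sum_{l=1}^s\Big(\big|\operatorname{clip}(x(t)_l)+2b_{jl}-1\big|-1\Big),$$

and updates

$$\chi\leftarrow\alpha\chi,\qquad R_{jl}\leftarrow\alpha(3R_{jl}-2B_{jl}),\qquad \zeta\leftarrow\tfrac14\zeta+\alpha'\sum_j(S_j-s/4)_+ .$$

By induction, step $t$ starts with $\chi=\alpha^{t-1}$ and $R_{jl}=\chi\sum_{t'\ge t}2\cdot3^{t-1-t'}b_{jl}(t')$. Thus $B_{jl}=\chi\,b_{jl}(t)$, $b_{jl}=b_{jl}(t)$, and $S_j=S_{j,t}(x)$. The cell has constant depth and $O(Js)$ units and nonzero weights.

Choose $\alpha$ so small that the update of $(\chi,R)$ is $1/4$-Lipschitz. Then choose $\alpha'$ so small that the last term in the update of $\zeta$ is $1/4$-Lipschitz in the state, uniformly in the input. The RNN is now stable with $\lambda=3/4$.

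Take the logits $q=(\zeta(T),\ \alpha'4^{-T}s/16)$. All selected sequences and all sequences of label $2$ are classified correctly with radius $r$, so $\widehat{\operatorname{err}}_r(c)\le1/2-JT/n$. The two classes have the same law, so $\operatorname{err}(c)\ge1/2$. ∎

The dependence on $p$, $T$, $n$, and $r$ is therefore optimal up to logarithms, for radii from a constant multiple of $\sqrt{\log n}$ up to $\sqrt a/8$.

### C. Large-Margin Halfspaces

Fix $\theta\in(0,1)$. A family $\mathcal H$ of functions from the unit sphere of $\mathbb R^d$ to $\{\pm1\}$ *disambiguates halfspaces of margin $\theta$* if, for each unit vector $w$, it contains a function $h_w$ with

$$h_w(x)=\operatorname{sign}\langle w,x\rangle\qquad\text{whenever }|\langle w,x\rangle|\ge\theta .$$

The values inside the margin are arbitrary. Halfspaces of margin $\theta$ are learnable with a number of samples independent of $d$. The question in [13] is whether some such $\mathcal H$ has VC dimension bounded in terms of $\theta$ alone.

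**Theorem 4.** *Every family that disambiguates halfspaces of margin $\theta$ in $\mathbb R^d$ has VC dimension*

$$V\ \ge\ \frac{(1-\theta)\,d}{C\log(2d)}.$$

*No measurability of its members is assumed.*

*Proof.* Let $\varphi=\arccos\theta$. Choose a Borel map $\pi$ from $\mathbb R^d$ to a finite subset of the sphere such that each $z\ne0$ makes an angle of at most $\varphi/2$ with $\pi(z)$. For $h\in\mathcal H$, define the Borel sets

$$A_h=\{z:h(\pi(z))=-1\},\qquad A_h'=\{z:h(\pi(-z))=1\}.$$

Each of these two families has VC dimension at most $V$. By (F1), their indicators together have entropy index $CV$. By symmetry, $\gamma(A_h)+\gamma(A_h')=1$.

A standard Gaussian vector has norm at least $\sqrt d/2$ with probability at least $1/2$. Theorem 1, with $\delta=1/4$ and $t=2$, therefore provides a point $x$ with $\|x\|\ge\sqrt d/2$ that is within $C\sqrt{V\log(2V)}$ of each of these sets having measure at least $1/2$.

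Let $w=x/\|x\|$. Both $A_{h_w}$ and $A'_{h_w}$ avoid all nonzero vectors within angle $\varphi/2$ of $w$, and one of the two sets has measure at least $1/2$. Consequently,

$$\frac{\sqrt d}{2}\sin\frac\varphi2\le C\sqrt{V\log(2V)} .$$

Since $\sin^2(\varphi/2)=(1-\theta)/2$, the claim follows when $V\le d$. It is immediate when $V>d$. ∎

Ordinary halfspaces through the origin give a disambiguation of VC dimension $d$. For every fixed margin, no other completion improves on them by more than a logarithmic factor.

## VIII. Conclusion

We proved that Gaussian isoperimetry holds uniformly over any VC class, at a radius independent of the dimension. It follows that a robustness radius $r$ on the training set reduces the effective VC dimension from $V$ to $V\sigma^2/r^2$, up to logarithms. This turns the certificates of stable RNNs into bounds on their test error. It also determines, up to logarithms, the size that a ReLU RNN needs to fit noisy labels robustly.

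Two points remain open. We do not know whether the factor $\log V$ in Theorem 1 is necessary, or whether Assumption 1 can be weakened to concentration of Lipschitz functions.
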